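\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}

\title{GEOMETRIC VARIANCE DECAY FOR GRAPH SMOOTHING\\ VIA A LADDER OF RANDOM SPANNING FORESTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a graph signal $\vec y$ over the trees of $N$ random spanning forests estimates its Tikhonov smoothing $\ma K\vec y$ without bias, with total variance $\vec y^t(\ma K-\ma K^2)\vec y/N$. We replace the factor $1/N$ by $\exp(-\Omega(N/\log^2\kappa))$, where $\kappa$ is the usual bound on the condition number. The new estimator is unbiased, works on every weighted undirected graph, and uses forests that are no more expensive to sample. A second estimator attains the same rate node by node on every directed graph. We also prove that methods built from tree averages and Laplacian products cannot converge faster than geometrically, and need polynomially many steps in $\kappa$ to reach high accuracy if all their forests share one parameter.
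\end{abstract}

\section{Introduction}
Let $\vec y\in\mathbb R^n$ be a signal on an undirected graph with Laplacian $\ma L$, and let $\ma Q=\mathrm{diag}(q_1,\ldots,q_n)$ with all $q_i>0$. Denoising and semi-supervised learning both call for the smoothed signal
\begin{equation}\label{eq:problem}
\hat{\vec x}=\argmin_{\vec z\in\mathbb R^n}\ \|\vec y-\vec z\|_{\ma Q}^2+\vec z^t\ma L\vec z=\ma K\vec y,\qquad \ma K=(\ma Q+\ma L)^{-1}\ma Q,
\end{equation}
where $\|\vec z\|_{\ma M}^2=\vec z^t\ma M\vec z$. Pilavci, Amblard, Barthelm\'e and Tremblay~\cite{source,journal} gave two unbiased estimators of $\hat{\vec x}$ based on a random spanning forest (RSF). The estimator $\tilde{\vec x}$ copies the value at each root to its tree, and $\bar{\vec x}$ averages $\vec y$ over each tree. Their main result is
\begin{equation}\label{eq:old}
\E\|\bar{\vec x}-\hat{\vec x}\|_{\ma Q}^2=V(\vec y):=\vec y^t\ma Q(\ma K-\ma K^2)\vec y .
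\end{equation}
Bringing this down to $\varepsilon V(\vec y)$ by averaging takes $1/\varepsilon$ forests. We show that $\mathcal O(\ell^2\log(1/\varepsilon))$ forests suffice, where, with $d_i$ the degree of node $i$,
\[
\kappa=1+2\max_i\, d_i/q_i,\qquad \ell=1+\lceil\log_4\kappa\rceil .
\]

\medskip\noindent\textbf{State-of-the-art.}
A gradient step applied to $\bar{\vec x}$~\cite{gradient}, and its refinement for uneven degrees~\cite{jaquard}, lower the constant in~\eqref{eq:old} but keep the rate $1/N$. For personalized PageRank, Liao et al.~\cite{liao} combine forests with power iterations and use earlier samples to reduce the variance of later ones. On directed graphs, forests serve to estimate $\ma K\vec y$~\cite{wang} and the diagonal of $\ma K$~\cite{sun}, again at rate $1/N$. Multilevel methods are suggested as future work in~\cite{journal}. We know of no RSF estimator with a geometric rate that depends less than polynomially on $\kappa$.

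Outside this family, conjugate gradient uses $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ products with $\ma L$~\cite{saad}, and solvers based on sparsification run in nearly linear time~\cite{st,js,directed}. We do not improve the worst-case running time of those solvers. Our subject is the variance attainable with a given number of forests.

\medskip\noindent\textbf{Contribution.}
We draw forests at the parameters $\ma Q,4\ma Q,16\ma Q,\ldots$ and prove the following for every $T\geq1$.
\begin{itemize}
\item On any undirected graph, $3\ell^2T$ forests and $T-1$ products with $\ma L$ give an unbiased estimator with variance at most $(2/5)^TV(\vec y)$. The bound holds even in the stronger norm $\|\cdot\|_{\ma Q+\ma L}$ (Proposition~\ref{prop:main}).
\item On any directed graph, $24\ell^2T$ runs of the forest sampler and $T-1$ products give an unbiased estimator whose variance at each node is at most $2(2/5)^T\max_i\var(\tilde x(i))$ (Proposition~\ref{prop:directed}).
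\item In a class of methods containing the first estimator and those of~\cite{source,journal,gradient}, geometric decay is the best possible. To reach $\varepsilon=2^{-9}/\kappa$, methods with a single forest parameter need $\Omega(\kappa^{1/6}/\sqrt{\log\kappa})$ steps, against $\mathcal O(\log^3\kappa)$ for ours (Proposition~\ref{prop:lower}).
\end{itemize}
Three ingredients are borrowed. Restarting a Monte-Carlo solver on its residual is Halton's sequential Monte-Carlo~\cite{halton}; see also~\cite{munos}. Solving subproblems with geometrically growing regularisation, centred at earlier outputs, resembles Allen-Zhu's recursive regularisation~\cite{allenzhu}. The second estimator uses the known link between Wilson's algorithm and loop soups~\cite{lejan,chang,lawler}. The new point is that the noise of each level can be charged to the Dirichlet energy of the current error, so that $\mathcal O(\ell)$ forests per level make a restart contract.

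\medskip\noindent\textbf{Structure of the paper.}
Section~\ref{sec:background} collects the facts on forests that we use. Section~\ref{sec:estimators} constructs and analyses the two estimators. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} states what remains open.

\section{Background}\label{sec:background}
\noindent\textbf{Notations and preliminary definitions.}
The graph has $n$ nodes, edge set $\mathcal E$, and a non-negative weight matrix $\ma W$ with zero diagonal. It is undirected if $\ma W$ is symmetric. In all cases $d_v=\sum_w\ma W_{vw}$, $\ma L=\mathrm{diag}(d_v)-\ma W$ and $\hat{\vec x}=\ma K\vec y$. Put $a_{vw}=\ma W_{vw}/q_v$, $a_v=d_v/q_v$ and
\[
\Lambda=\ma Q^{-1}\ma L,\qquad \ma A=\ma I+\Lambda=\ma K^{-1},\qquad \ma K_p=p(p\ma I+\Lambda)^{-1}\quad(p>0).
\]
Each $\ma K_p$ has non-negative entries and unit row sums. On an undirected graph, $\ma A$ is self-adjoint for the inner product defined by $\ma Q$, with spectrum in $[1,\kappa]$. Products of vectors and inequalities between vectors are entrywise, and $\bm\delta_i$ is the indicator of node $i$. We write $\Gamma(\vec g)$ for the vector with entries
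\[
\Gamma(\vec g)(v)=\sum_w a_{vw}\,(g(w)-g(v))^2 .
\]

\medskip\noindent\textbf{Random spanning forests.}
The RSF $\Phi_p$ is the random rooted spanning forest, with edges oriented towards the roots, such that
\[
\mathbb P(\Phi_p=\phi)\propto\prod_{v\text{ root of }\phi}p\,q_v\prod_{(v\to w)\in\phi}\ma W_{vw}.
\]
The \emph{$p$-walk} moves from $v$ to $w$ with probability $a_{vw}/(p+a_v)$ and is killed at $v$ with probability $p/(p+a_v)$. Wilson's algorithm scans the nodes in a fixed order. From each node not yet covered, it runs a $p$-walk until the walk is killed or hits the current forest, and adds its loop erasure. The output has the law of $\Phi_p$ whatever the order~\cite{wilson,avena}.

On an undirected graph, let $\ma S$ replace a signal by its $q$-weighted mean on each tree of $\Phi_p$. Proposition~2 of~\cite{journal}, applied to $p\ma Q$, states that $\E\,\ma S\vec w=\ma K_p\vec w$ and $\E\|\ma S\vec w-\ma K_p\vec w\|_{\ma Q}^2=\vec w^t\ma Q(\ma K_p-\ma K_p^2)\vec w$ for every $\vec w$. Since $\ma K_p-\ma K_p^2=\ma K_p\Lambda\ma K_p/p$, the variance is a Dirichlet energy:
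\begin{equation}\label{eq:energy}
\E\|\ma S\vec w-\ma K_p\vec w\|_{\ma Q}^2=\frac1p\,\|\ma K_p\vec w\|_{\ma L}^2 .
\end{equation}
In particular $V(\vec y)=\|\hat{\vec x}\|_{\ma L}^2$.

\section{RSF-based estimators}\label{sec:estimators}
\noindent\textbf{A ladder of parameters.}
Both estimators are made of \emph{sweeps}. A sweep receives a vector $\vec r$ and a starting vector $\vec u_{-1}$, and estimates $\vec e=\ma K\vec r$. Let $p_j=4^j$ and $s_j=p_j-1$. For $j=0,\ldots,\ell-1$, it uses fresh randomness to compute a conditionally unbiased estimate $\vec u_j$ of
\begin{equation}\label{eq:level}
\vec m_j=\ma K_{p_j}\vec w_j,\qquad \vec w_j=(\vec r+s_j\vec u_{j-1})/p_j .
\end{equation}
Its output is $\vec u_{\ell-1}$.

Split the error as $\vec u_j-\vec e=\vec g_j+\bm\xi_j$, where $\vec g_j=\vec m_j-\vec e$ is inherited and $\bm\xi_j=\vec u_j-\vec m_j$ is new. From $\vec r+s_j\vec e=(p_j\ma I+\Lambda)\vec e$ we get $\vec g_0=\vec 0$ and, for $1\le j<\ell$,
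\begin{equation}\label{eq:rec}
\vec g_j=\ma B_j(\vec u_{j-1}-\vec e)=\ma B_j(\vec g_{j-1}+\bm\xi_{j-1}),\qquad \ma B_j=s_j(s_j\ma I+\ma A)^{-1}.
\end{equation}
The $\bm\xi_j$ are martingale differences. Hence $\E\vec g_j=\vec 0$ and $\E\vec u_j=\vec e$ for all $j\geq0$: every level estimates the same vector, and damps the high frequencies in the noise of the earlier levels.

Sweeps are chained by setting $\vec x_0=\vec 0$ and
\begin{equation}\label{eq:outer}
\vec x_{t+1}=\vec x_t+\big(\text{output of a fresh sweep with }\vec r=\vec y-\ma A\vec x_t\big).
\end{equation}
The target of this sweep is $\vec e=\hat{\vec x}-\vec x_t$. Its error is therefore $\vec x_{t+1}-\hat{\vec x}$, and $\E\vec x_T=\hat{\vec x}$ for all $T\ge1$.

\medskip\noindent\textbf{An estimator based on tree averages.}
Let the graph be undirected. Choose positive integers $M_0,\ldots,M_{\ell-1}$ with $\sum_j1/M_j\le1/3$, for instance $M_j=3\ell$. Let $\vec u_j$ be the mean of $\ma S\vec w_j$ over $M_j$ independent copies of $\Phi_{p_j}$. The starting vector plays no role here, as $s_0=0$. Denote by $\bar{\vec x}_T$ the resulting iterate~\eqref{eq:outer}.

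\begin{proposition}\label{prop:main}
For every $T\geq1$, $\bar{\vec x}_T$ is unbiased and
\[
\sum_i q_i\var(\bar x_T(i))\;\le\;\E\|\bar{\vec x}_T-\hat{\vec x}\|_{\ma Q+\ma L}^2\;\le\;\Big(\frac25\Big)^{T}\,\vec y^t\ma Q(\ma K-\ma K^2)\vec y .
\]
\end{proposition}
\begin{proof}
Consider one sweep with a fixed target $\vec e$. In this proof only, put $\ma B_\ell=\ma I$ and $\vec g_\ell=\vec u_{\ell-1}-\vec e$, so that the recursion in~\eqref{eq:rec} also holds for $j=\ell$. For $0\le j<\ell$ and every $\vec z$,
\begin{equation}\label{eq:smooth}
\|\ma B_{j+1}\vec z\|_{\ma Q+\ma L}^2\le\|\vec z\|_{\ma Q+\ma L}^2
\qquad\text{and}\qquad
\|\ma B_{j+1}\vec z\|_{\ma Q+\ma L}^2\le p_j\|\vec z\|_{\ma Q}^2 .
\end{equation}
To see this, expand $\vec z$ in a $\ma Q$-orthonormal eigenbasis of $\ma A$ and note that $\ma Q+\ma L=\ma Q\ma A$. The first bound holds because the eigenvalues of $\ma B_{j+1}$ lie in $[0,1]$. For $j<\ell-1$, the second follows from $\lambda s^2/(s+\lambda)^2\le s/4\le p_j$, where $s=s_{j+1}$ and $\lambda$ is an eigenvalue of $\ma A$. For $j=\ell-1$, it follows from $\lambda\le\kappa\le p_{\ell-1}$.

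Let $h_j=\E\|\vec g_j\|^2_{\ma Q+\ma L}$. Apply~\eqref{eq:energy} conditionally on the earlier levels, and use $\E\vec g_j=\vec 0$:
\[
p_j\,\E\|\bm\xi_j\|_{\ma Q}^2=\frac{\E\|\vec e+\vec g_j\|_{\ma L}^2}{M_j}\le\frac{\|\vec e\|_{\ma L}^2+h_j}{M_j}.
\]
Since $\bm\xi_j$ is centred given $\vec g_j$, Eqs.~\eqref{eq:rec} and~\eqref{eq:smooth} give $h_{j+1}\le h_j+p_j\E\|\bm\xi_j\|_{\ma Q}^2$. Thus
\[
\|\vec e\|_{\ma L}^2+h_{j+1}\le(1+1/M_j)\,\big(\|\vec e\|_{\ma L}^2+h_j\big).
\]
As $h_0=0$, we obtain $h_\ell\le(\exp(1/3)-1)\|\vec e\|_{\ma L}^2\le\frac25\|\vec e\|_{\ma L}^2$. Conditioning on $\bar{\vec x}_t$, this reads
\[
\E\|\bar{\vec x}_{t+1}-\hat{\vec x}\|_{\ma Q+\ma L}^2\le\tfrac25\,\E\|\bar{\vec x}_t-\hat{\vec x}\|_{\ma L}^2 .
\]
The claim follows by induction, since $\|\bar{\vec x}_0-\hat{\vec x}\|_{\ma L}^2=V(\vec y)$.
\end{proof}
The middle term in Proposition~\ref{prop:main} is the expected excess of the objective~\eqref{eq:problem} over its minimum.

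\medskip\noindent\textbf{Recycling the erased loops.}
On a directed graph, tree averages are biased in general. We replace them by sums along walks, and extract such a sum for every starting node from a single run of Wilson's algorithm.

List the nodes $v_1,\ldots,v_n$ in the order in which they join the forest, reading each branch from its starting point. Cut each walk of the run at its last exits from the successive nodes of its branch. This leaves, besides the steps kept in the forest, a possibly empty closed walk $\omega_k$ from $v_k$ to $v_k$ that avoids $v_1,\ldots,v_{k-1}$, for each $k$. Suppose $\omega_k$ consists of $J_k$ excursions from $v_k$. Group consecutive excursions into \emph{loops}, the group sizes being the cycle lengths of an independent uniform permutation of $J_k$ elements. The \emph{count vector} of a loop records its visits to each node, not counting the final return.

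Let $\gamma_i$ be the forest path from $i$ to its root $\rho_i$, endpoints included. Let $\vec c_i$ be the indicator of $\gamma_i$ plus the count vectors of all loops that meet $\gamma_i$. The next lemma is a form of the loop-soup description of Wilson's algorithm~\cite{lejan,chang,lawler}; we include a proof for completeness.

\begin{lemma}\label{lem:soup}
For each $i$, the pair $(\rho_i,\vec c_i)$ is distributed as the last node and the visit counts of a $p$-walk started at $i$.
\end{lemma}
\begin{proof}
Write $P(\omega)$ for the product of the transition probabilities along $\omega$. Runs correspond bijectively to tuples $(\phi,\omega_1,\ldots,\omega_n)$ as above. The probability of a run is $\prod_kP(\omega_k)$ times a factor depending only on $\phi$. Given $\phi$, the $\omega_k$ are therefore independent, and $\omega_k$ consists of i.i.d.\ excursions whose number satisfies $\mathbb P(J_k=J)=(1-\theta)\theta^J$. Here $\theta<1$ is the total weight of the excursions from $v_k$ that avoid $v_1,\ldots,v_{k-1}$.

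By Cauchy's formula for cycle types, the probability that $\omega_k$ yields $b_h$ loops of $h$ excursions, for each $h\ge1$, is
\[
(1-\theta)\prod_{h\geq1}\frac{\theta^{hb_h}}{h^{b_h}\,b_h!}=\prod_{h\ge1}\exp(-\theta^h/h)\frac{(\theta^h/h)^{b_h}}{b_h!}.
\]
So the loops of $\omega_k$ form a Poisson process, in which a closed walk $\omega$ with $h$ excursions has intensity $P(\omega)/h$.

A count vector $\vec c\neq\vec 0$ can arise only from the first $k$ with $c(v_k)>0$, and then $h=c(v_k)$. Let $|\vec c|=\sum_vc(v)$, and let $\Pi(\vec c)$ be the total weight of the closed walks with count vector $\vec c$ and any starting node. Weights are invariant under cyclic shifts, so those starting at $v_k$ have total weight $\Pi(\vec c)\,c(v_k)/|\vec c|$. Given $\phi$, the count vectors thus form a Poisson process with intensity $\Pi(\vec c)/|\vec c|$, which depends neither on $\phi$ nor on the scanning order.

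The law of $(\rho_i,\vec c_i)$ therefore does not depend on the order, and we may scan $i$ first. Then $\gamma_i$ is the first branch, and the loops meeting it are exactly those erased from the first walk. That walk is a complete $p$-walk from $i$, with last node $\rho_i$ and visit counts $\vec c_i$.
\end{proof}

For two vectors $\vec f$ and $\vec u$, define the random vector $\vec Z=\vec Z_p(\vec f,\vec u)$ by
\[
Z(i)=u(\rho_i)+\sum_v c_i(v)\,\frac{f(v)}{p+a_v}.
\]
\begin{lemma}\label{lem:var}
The mean of $\vec Z$ is $\vec m=(p\ma I+\Lambda)^{-1}(\vec f+p\vec u)$. The vector of variances of its entries satisfies
\[
\var(\vec Z)\le(p\ma I+\Lambda)^{-1}\big[\Gamma(\vec m)+p(\vec u-\vec m)^2\big],
\]
with equality if $\vec f=\vec 0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:soup}, each entry can be studied on a $p$-walk, whose length has geometric tails. Conditioning on the first step gives $(p+a_v)m(v)=f(v)+pu(v)+\sum_wa_{vw}m(w)$, which is the formula for the mean. Let $Y_v$ equal $m(w)$ if the first step from $v$ goes to $w$, and $u(v)$ if the walk is killed. The law of total variance gives
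\[
(p+a_v)\var(Z(v))=\sum_wa_{vw}\var(Z(w))+(p+a_v)\var(Y_v).
\]
The last term is at most $(p+a_v)\E(Y_v-m(v))^2=\Gamma(\vec m)(v)+p(u(v)-m(v))^2$. If $\vec f=\vec 0$, then $\E Y_v=m(v)$ and equality holds. Finally, $(p\ma I+\Lambda)^{-1}$ has non-negative entries.
\end{proof}
The estimator $\tilde{\vec x}$ of~\cite{source} is $\vec Z_1(\vec 0,\vec y)$. Its vector of variances $\bm\sigma^2$ therefore satisfies
\begin{equation}\label{eq:sigma}
\ma A\bm\sigma^2=\Gamma(\hat{\vec x})+(\vec y-\hat{\vec x})^2 .
\end{equation}

\medskip\noindent\textbf{An estimator for directed graphs.}
Let $\ma W$ be arbitrary. Let $\vec u_j$ be the mean of $M=24\ell$ independent copies of $\vec Z_{p_j}(\vec r-\vec u_{j-1},\vec u_{j-1})$. By Lemma~\ref{lem:var}, its conditional mean is the vector $\vec m_j$ of~\eqref{eq:level}. Start the first sweep from $\vec u_{-1}=\vec y$ and all later ones from $\vec u_{-1}=\vec 0$. Denote by $\tilde{\vec x}_T$ the resulting iterate~\eqref{eq:outer}.

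\begin{proposition}\label{prop:directed}
For every $T\geq1$, $\tilde{\vec x}_T$ is unbiased and, at every node $i$,
\[
\var(\tilde x_T(i))\le\Big(\frac25\Big)^T\big(\bm\sigma^2+\ma K_{1/2}\,\bm\sigma^2\big)(i)\le2\Big(\frac25\Big)^T\max_v\var(\tilde x(v)).
\]
\end{proposition}
\begin{proof}
\emph{An energy attached to node $i$.} Let $\bm\nu^t=\bm\delta_i^t\ma K_{1/2}$. This is a probability vector, and
\begin{equation}\label{eq:nu}
\bm\nu^t\Lambda=\tfrac12(\bm\delta_i-\bm\nu)^t .
\end{equation}
In this proof, $\langle\vec g,\vec h\rangle=\sum_v\nu(v)g(v)h(v)$ and $\|\cdot\|$ is the associated seminorm. Applying $\bm\nu^t$ to the identity $\Lambda(\vec g^2)=2\vec g\,(\Lambda\vec g)-\Gamma(\vec g)$ gives
\begin{equation}\label{eq:H}
H(\vec g):=2\langle\vec g,\ma A\vec g\rangle=\bm\nu^t\Gamma(\vec g)+\tfrac32\|\vec g\|^2+\tfrac12g(i)^2 .
\end{equation}
We need three facts.
\begin{itemize}
\item[(a)] For $p\ge1$, $\bm\nu^t(p\ma I+\Lambda)^{-1}\le(2/p)\bm\nu^t$. Indeed, \eqref{eq:nu} gives $\bm\nu^t(p\ma I+\Lambda)\ge(p/2)\bm\nu^t$, and the inverse has non-negative entries.
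\item[(b)] $H(\vec g)\le4\kappa\|\vec g\|^2$. Indeed, \eqref{eq:nu} says that $\sum_v\nu(v)a_{vw}=(a_w+\frac12)\nu(w)-\frac12\delta_i(w)$. Together with $(g(w)-g(v))^2\le2g(w)^2+2g(v)^2$, this gives $\bm\nu^t\Gamma(\vec g)\le(1+4\max_va_v)\|\vec g\|^2-g(i)^2$.
\item[(c)] If $1\le j<\ell$ and $\vec g=\ma B_j\vec h$, then $\|\vec g\|\le\|\vec h\|$ and $H(\vec g)+\|\ma A\vec g\|^2/s_j\le s_j\|\vec h\|^2$. Indeed, $\vec h=\vec g+\ma A\vec g/s_j$, so $s_j\|\vec h\|^2=s_j\|\vec g\|^2+H(\vec g)+\|\ma A\vec g\|^2/s_j$, and all terms are non-negative.
\end{itemize}

\emph{One sweep.} Fix $\vec e$ and $\vec u_{-1}$, and set
\[
F_j=\E\big[\bm\nu^t\Gamma(\vec m_j)+p_j\|\vec u_{j-1}-\vec m_j\|^2\big],\qquad\text{so that}\quad F_0=\bm\nu^t\Gamma(\vec e)+\|\vec u_{-1}-\vec e\|^2 .
\]
Lemma~\ref{lem:var} and (a) give
\begin{equation}\label{eq:noise}
p_{j+1}\,\E\|\bm\xi_j\|^2\le 8F_j/M .
\end{equation}
By~\eqref{eq:rec}, $\vec g_j=\sum_{k<j}\vec g_{kj}$ with $\vec g_{kj}=\ma B_j\cdots\ma B_{k+1}\bm\xi_k$. These matrices commute, and by (c) they do not increase the seminorm. So $\vec g_{kj}=\ma B_{k+1}\vec h$ for some $\vec h$ with $\|\vec h\|\le\|\bm\xi_k\|$. Since $p/(p-1)^2$ decreases for $p>1$, (c) yields
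\begin{equation}\label{eq:term}
H(\vec g_{kj})+\frac{p_j}{s_j^2}\|\ma A\vec g_{kj}\|^2\le\frac{p_{k+1}}{s_{k+1}}\Big(H(\vec g_{kj})+\frac{\|\ma A\vec g_{kj}\|^2}{s_{k+1}}\Big)\le p_{k+1}\|\bm\xi_k\|^2 .
\end{equation}
For $j\ge1$ we have $\vec m_j=\vec e+\vec g_j$ and $\vec u_{j-1}-\vec m_j=\ma A\vec g_j/s_j$. Expand the quadratic forms in $F_j$. All cross terms have mean zero, because the $\bm\xi_k$ are martingale differences. Using $\bm\nu^t\Gamma(\cdot)\le H(\cdot)$, \eqref{eq:term} and~\eqref{eq:noise}, we find
\[
F_j\le\bm\nu^t\Gamma(\vec e)+\sum_{k<j}p_{k+1}\E\|\bm\xi_k\|^2\le F_0+\frac8M\sum_{k<j}F_k .
\]
By induction, $F_j\le(1+8/M)^jF_0$. The error of the sweep is $\bm\xi_{\ell-1}+\sum_{k<\ell-1}\vec g_{k,\ell-1}$. We bound the first term by (b), noting that $4\kappa\le p_\ell$, and the others by~\eqref{eq:term}:
\begin{equation}\label{eq:contract}
\E H(\vec u_{\ell-1}-\vec e)\le\frac8M\sum_{k<\ell}F_k\le\big[(1+8/M)^\ell-1\big]F_0\le\tfrac25F_0 .
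\end{equation}

\emph{Chaining the sweeps.} In the first sweep, $\vec e=\hat{\vec x}$ and $\vec u_{-1}=\vec y$, so \eqref{eq:sigma} and~\eqref{eq:nu} give $F_0=\bm\nu^t\ma A\bm\sigma^2=\frac12(\bm\delta_i+\bm\nu)^t\bm\sigma^2$. In later sweeps $\vec u_{-1}=\vec 0$, so $F_0\le H(\vec e)$. Applying~\eqref{eq:contract} conditionally $T$ times, and then~\eqref{eq:H}, we get
\[
\tfrac12\var(\tilde x_T(i))\le\E H(\tilde{\vec x}_T-\hat{\vec x})\le\tfrac12\,(2/5)^T(\bm\delta_i+\bm\nu)^t\bm\sigma^2 .\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Implementation.}
Given a forest, a tree average costs $\mathcal O(n)$. The whole vector $\vec Z$ takes time proportional to the length of the run. First compute the sum of $f(v)/(p+a_v)$ along each loop. Then explore each tree depth first from its root, keeping for each loop a count of its visits to the current root path. A loop's sum is included in the running total exactly while its count is positive, and each visit causes two counter updates.

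A run takes $c_i(i)$ steps from node $i$. By Lemma~\ref{lem:soup}, its expected length is therefore
\[
\tau(p)=\sum_i(p+a_i)\big[(p\ma I+\Lambda)^{-1}\big]_{ii}\le n+\frac1p\sum_i\frac{d_i}{q_i},
\]
as in~\cite{journal}. Each term of $\tau(p)$ is an expected number of visits of a $p$-walk, so $\tau$ is non-increasing. No forest of the ladder costs more in expectation than the forest $\Phi_1$ used in~\cite{source}. The admissible choice $M_j=\min(6\ell,12\cdot2^j)$ moves most of the sampling to the cheap levels. A sweep of $\bar{\vec x}_T$ then takes at most $6\ell^2n+24\sum_id_i/q_i$ expected walk steps.

For example, take the two-dimensional torus grid with $\ma Q=q\ma I$ and $1/n\le q\le1$. Summing over its eigenvalues gives $\tau(1)=\mathcal O(n\log\kappa)$. Variance $\varepsilon V(\vec y)$ is then reached in expected time $\mathcal O(n\log^3\kappa\,\log(1/\varepsilon))$, against $\mathcal O(n\varepsilon^{-1}\log\kappa)$ for plain averaging. The gain concerns high accuracy: with $M_j=3\ell$, our bound falls below $V(\vec y)/N$ once $N$ exceeds a constant times $\ell^2\log\ell$.

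\section{Lower bounds}\label{sec:lower}
An \emph{$N$-step method} starts from $\vec y$ and produces $N$ further vectors. Each is obtained by applying, to a linear combination of the earlier ones, one of three operators: $\ma L$, averaging over the trees of a spanning forest, or copying root values in a spanning forest. The output $\vec z$ is a linear combination of all these vectors. Coefficients and operators may be chosen with full knowledge of the problem and of the forests.

The method \emph{uses $R$ parameters} if its forests come from a pool of $N$ copies of $\Phi_p$ for each of $R$ fixed values of $p$. Forests may be reused. On a regular graph with $\ma Q=q\ma I$, the estimators of~\cite{source,journal,gradient} use one parameter, and so does conjugate gradient preconditioned by tree averages of $\Phi_1$. With $M_j=3\ell$, the estimator $\bar{\vec x}_T$ has at most $(3\ell^2+1)T$ steps and uses $\ell$ parameters.

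\begin{proposition}\label{prop:lower}
Consider the unweighted cycle on nodes $0,\ldots,n-1$, with $4\mid n$, $\ma Q=n^{-2}\ma I$ and $\vec y=\bm\delta_0$, so that $\kappa=1+4n^2$. Let $N\geq1$. The output of an $N$-step method satisfies
\begin{equation}\label{eq:lower}
\|\vec z-\hat{\vec x}\|_{\ma Q}^2\ge2^{-16}k^{-2}\,V(\vec y)\qquad\text{and}\qquad\|\vec z-\hat{\vec x}\|_{\ma L}^2\ge2^{-9}\,V(\vec y)
\end{equation}
in each of the following cases, provided that $k\le n/8$:
\begin{itemize}
\item[(i)] always, with $k=3^{N+1}$;
\item[(ii)] with probability at least $1/2$, with $k=7N(52N^2\ln n)^R$, if the method uses $R$ parameters.
\end{itemize}
\end{proposition}
\begin{proof}
A \emph{jump} of a vector is an edge whose endpoints carry different values. We first show that~\eqref{eq:lower} holds whenever $\vec z$ has at most $k-1$ jumps, and then count jumps.

\emph{Few jumps force a large error.} Let $q=n^{-2}$. For $0\le v\le n$, $\hat x(v)$ is proportional to $\cosh(\theta(n/2-v))$, where $2\cosh\theta-2=q$ and so $0<\theta\le1/n$. The entries of $\hat{\vec x}$ sum to $1$, and their ratios are at most $\cosh(1/2)<2$. They thus lie in $[1/(2n),2/n]$, and
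\[
V(\vec y)=q\Big(\hat x(0)-\sum_v\hat x(v)^2\Big)\le q/n .
\]
For $0\le v<n/4$, summing $(q\hat{\vec x}+\ma L\hat{\vec x})(w)=0$ over $v<w<n-v$ gives
\[
\hat x(v)-\hat x(v+1)=\frac q2\sum_{v<w<n-v}\hat x(w)\ge\eta:=\frac1{8n^2}.
\]
Let $m=n/4$. The nodes $1,\ldots,m$ split into at most $k\le m/2$ intervals on which $\vec z$ is constant. An interval of $h$ nodes contributes at least $\eta^2(h^3-h)/12$ to the squared Euclidean error. By convexity,
\[
\|\vec z-\hat{\vec x}\|_{\ma Q}^2\ge\frac{q\eta^2}{12}\Big(\frac{m^3}{k^2}-m\Big)\ge\frac{q\eta^2m^3}{16k^2}=\frac{2^{-16}q}{k^2n}.
\]
At least $n/8$ edges lie inside these intervals, so $\|\vec z-\hat{\vec x}\|_{\ma L}^2\ge n\eta^2/8=2^{-9}q/n$. This gives~\eqref{eq:lower}.

\emph{Case (i).} A \emph{cut} of a forest is an edge of the cycle that it does not contain. A forest operator can produce a jump only at a cut, and only if its input jumps at that cut or inside one of the two adjacent trees. The operator $\ma L$ can produce a jump only at or next to a jump of its input. Every jump of $\vec z$ is therefore reached from one of the two jumps of $\vec y$ by a sequence of \emph{moves}, at most one per step. A move goes left or right, to the next cut of the forest used or, for $\ma L$, to the next edge. So $\vec z$ has at most $2\cdot3^N\le k-1$ jumps.

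\emph{Case (ii).} By symmetry, all edges have the same probability of being a cut of $\Phi_p$. Number the parameters so that these probabilities are $0<\pi_1\le\cdots\le\pi_R$. Say that the forests, cuts and moves of the $r$-th parameter have type $r$. Put $b=4\ln n$ and $h_r=\lceil b/\pi_r\rceil$.

Join every node to one extra node by an edge of weight $pq$. Then $\Phi_p$ is the restriction to the cycle of the weighted random spanning tree. The edges of that tree form a determinantal process with a symmetric kernel~\cite{bp}, and the number of points of such a process in a fixed set is distributed as a sum of independent Bernoulli variables~\cite{hkpv}. The same then holds for the number $X$ of cuts of a type-$r$ forest in an arc of $\min(h_r,n)$ edges. Since $\E X\le b+1$,
\[
\mathbb P(X>4b)\le\exp\big(2(b+1)-4b\big)\le n^{-4}.
\]
If $h_r\le n$, then also $\mathbb P(X=0)\le\exp(-b)=n^{-4}$. There are $RN\le n^2$ forests and $n$ arcs for each. With probability at least $1-2/n\ge1/2$, none of these events occurs; assume this.

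A move of type $r$ or higher, or a move by $\ma L$, now has length at most $h_r$. Given a sequence of moves starting at edge $e_0$, let $e_r$ be the position after its last move of type at most $r$, with $e_r=e_0$ if there is none. Either $e_r=e_{r-1}$, or $e_r$ is a type-$r$ cut within distance $Nh_r$ of $e_{r-1}$. This range is covered by $2N+1$ of the arcs above. Given $e_{r-1}$, the number of possible $e_r$ is thus at most $1+4bN(2N+1)\le52N^2\ln n$. The final position is within distance $N$ of $e_R$. Hence $\vec z$ has at most $2(2N+1)(52N^2\ln n)^R\le k-1$ jumps.
\end{proof}

\medskip\noindent\textbf{Consequences.}
By (i), mean squared error $\varepsilon V(\vec y)$ needs $\Omega(\log(1/\varepsilon))$ steps for small $\varepsilon\ge1/\kappa$, so the logarithmic dependence on $\varepsilon$ in Proposition~\ref{prop:main} cannot be avoided in that range. In the norm $\|\cdot\|_{\ma Q+\ma L}$, even a small constant $\varepsilon$ needs $\Omega(\log\kappa)$ steps.

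Now take $\varepsilon=2^{-9}/\kappa$. If $k\le n/8$ in (ii), the mean squared error is at least $2^{-11}n^{-2}V(\vec y)>\varepsilon V(\vec y)$. A method with $R$ parameters therefore needs
\[
N=\Omega\big(\kappa^{1/(4R+2)}/\sqrt{\log\kappa}\big)
\]
steps, whereas $\bar{\vec x}_T$ needs $\mathcal O(\log^3\kappa)$. Any method with polylogarithmically many steps must use $\Omega(\log\kappa/\log\log\kappa)$ parameters. The length of the ladder is thus optimal up to a factor $\log\log\kappa$.

\section{Conclusion}\label{sec:conclusion}
Forests drawn at geometrically spaced parameters smooth a graph signal without bias and with geometrically decaying variance, on undirected and directed graphs alike. The upper and lower bounds on the number of steps differ by a factor $\log^2\kappa$, and we do not know how much of it is necessary. The constants have not been optimised, and the estimators have not been tested numerically.

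\begin{thebibliography}{99}\small
\bibitem{source} Y.~Y. Pilavci, P.-O. Amblard, S.~Barthelm\'e, N.~Tremblay, ``Smoothing graph signals via random spanning forests,'' \emph{ICASSP}, 2020. arXiv:1910.07963.
\bibitem{journal} Y.~Y. Pilavci, P.-O. Amblard, S.~Barthelm\'e, N.~Tremblay, ``Graph Tikhonov regularization and interpolation via random spanning forests,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 7:359--374, 2021.
\bibitem{gradient} Y.~Y. Pilavci, P.-O. Amblard, S.~Barthelm\'e, N.~Tremblay, ``Variance reduction in stochastic methods for large-scale regularised least-squares problems,'' arXiv:2110.07894.
\bibitem{jaquard} H.~Jaquard, P.-O. Amblard, S.~Barthelm\'e, N.~Tremblay, ``Random multi-type spanning forests for synchronization on sparse graphs,'' arXiv:2403.19300.
\bibitem{liao} M.~Liao, R.-H. Li, Q.~Dai, H.~Chen, H.~Qin, G.~Wang, ``Efficient personalized PageRank computation: the power of variance-reduced Monte Carlo approaches,'' \emph{SIGMOD}, 2023.
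\bibitem{wang} G.~Wang, R.~Zhang, Z.~Zhang, ``Efficient algorithms for relevant quantities of Friedkin-Johnsen opinion dynamics model,'' arXiv:2507.14864.
\bibitem{sun} H.~Sun, Z.~Zhang, ``Efficient computation for diagonal of forest matrix via variance-reduced forest sampling,'' \emph{ACM Web Conference}, 2024.
\bibitem{saad} Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, SIAM, 2003.
\bibitem{st} D.~A. Spielman, S.-H. Teng, ``Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems,'' \emph{STOC}, 2004.
\bibitem{js} A.~Jambulapati, A.~Sidford, ``Ultrasparse ultrasparsifiers and faster Laplacian system solvers,'' \emph{SODA}, 2021.
\bibitem{directed} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, ``Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations,'' \emph{FOCS}, 2018.
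\bibitem{halton} J.~H. Halton, ``Sequential Monte Carlo,'' \emph{Proc. Cambridge Philos. Soc.}, 58, 1962.
\bibitem{munos} R.~Munos, ``Geometric variance reduction in Markov chains: application to value function and gradient estimation,'' \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{allenzhu} Z.~Allen-Zhu, ``How to make the gradients small stochastically: even faster convex and nonconvex SGD,'' \emph{NeurIPS}, 2018.
\bibitem{lejan} Y.~Le Jan, \emph{Markov Paths, Loops and Fields}, Springer, 2011. arXiv:0808.2303.
\bibitem{chang} Y.~Chang, Y.~Le Jan, ``Markov loops in discrete spaces,'' arXiv:1402.1064.
\bibitem{lawler} G.~F. Lawler, ``Topics in loop measures and the loop-erased walk,'' arXiv:1709.07531.
\bibitem{wilson} D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' \emph{STOC}, 1996.
\bibitem{avena} L.~Avena, A.~Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, 31:1975--2004, 2018.
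\bibitem{bp} R.~Burton, R.~Pemantle, ``Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances,'' \emph{Ann. Probab.}, 21, 1993.
\bibitem{hkpv} J.~B. Hough, M.~Krishnapur, Y.~Peres, B.~Vir\'ag, ``Determinantal processes and independence,'' \emph{Probab. Surveys}, 3, 2006.
\end{thebibliography}
\end{document}
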